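# THE GROWTH OF THE GRADED LATTICE OF $\mathcal{EL}$ CONCEPT DESCRIPTIONS

Claude

*Autonomous unpublished manuscript*

# ABSTRACT

We count the $\mathcal{EL}$ concept descriptions of rank $n$, modulo equivalence and without a TBox. For every finite signature with at least two role names, their number is $2^{n(\log^* n)^{1+o(1)}}$, where $\log^*$ is the iterated logarithm. The largest number of lower neighbors at rank $n$ is then $n\cdot 2^{(\log^* n)^{1+o(1)}}$. Both upper bounds hold for all finite signatures.

# CONTENTS

1. Introduction
2. The Description Logic $\mathcal{EL}$ and Its Lattice
3. The Upper Bound
4. The Lower Bound
5. The Growth of the Lattice
6. Conclusion

# 1. INTRODUCTION

The concept descriptions of the description logic $\mathcal{EL}$ form a lattice under subsumption. Kriegel (2019, 2021) proved that this lattice is distributive and graded. Each concept description thus has a *rank*, the number of neighborhood steps that separate it from $\top$, and counting such steps yields a metric. He also compared these notions with syntactic size: the number of lower neighbors can be exponential in the size, and the rank can be non-elementary in it. Lehmann and Haase (2009) use the same order as a search space for concept learning.

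Over a finite signature, all balls of this metric are finite (Kriegel, 2019, Section 4.3). We ask how large they are. Let $a_n$ be the number of concept descriptions of rank $n$, and let $\Delta_n$ be the largest number of lower neighbors that one of them has, both modulo equivalence. We know of no earlier study of these quantities. Elementary arguments give $\Delta_n=O(n^2)$ and, for two role names, $2^{\Omega(n)}\le a_n\le 2^{O(n\log n)}$.

One might expect exponential growth, as for the number of concept descriptions of size $n$. This is false, but only just. For each finite signature with at least two role names, we show that both $\log(a_n)/n$ and $\log(\Delta_n/n)$ lie between

$$\Omega(\log^* n)\qquad\text{and}\qquad O(\log^* n\cdot\log\log^* n).$$

Here $\log^* n$ is the number of binary logarithms needed to bring $n$ down to at most $1$. The upper bound does not need two role names. The reason for the iterated logarithm is that an existential restriction turns a poset into its lattice of ideals. This operation increases widths exponentially, whereas it increases growth rates only slightly.

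# 2. THE DESCRIPTION LOGIC $\mathcal{EL}$ AND ITS LATTICE

## 2.1. SYNTAX AND SUBSUMPTION

Fix a finite signature $\Sigma$ with concept names $\Sigma_{\mathsf C}$ and role names $\Sigma_{\mathsf R}$, and let $\sigma:=|\Sigma|$. Concept descriptions are built from $\top$ and the concept names by conjunctions $C\sqcap C'$ and existential restrictions $\exists r.C$. Concept names and existential restrictions are called *atoms*. There is no TBox and no $\bot$.

We only need the usual characterization of subsumption (Kriegel, 2019, Section 2.6). We have $C\sqsubseteq C'$ exactly if each top-level atom of $C'$ subsumes some top-level atom of $C$. The only subsumptions between atoms are $A\sqsubseteq A$, and $\exists r.C\sqsubseteq\exists r.C'$ where $C\sqsubseteq C'$.

## 2.2. CONCEPT DESCRIPTIONS AS IDEALS

An *ideal* of a poset $Q$ is a finite, downward closed subset, and $\mathsf{Ideals}(Q)$ is the lattice of ideals. We write ${\downarrow}X$ for the downward closure of $X$, and $\partial x$ for the set of minimal elements outside an ideal $x$. The *width* of a finite poset is the largest size of an antichain. In the ordinal sum $Q\oplus Q'$, all of $Q$ lies below all of $Q'$.

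Let $L$ be the set of concept descriptions modulo equivalence, ordered by **reverse** subsumption, so that $\top$ is least. Let $P\subseteq L$ consist of the atoms. Only finitely many atoms subsume a given concept description, since their role depth is bounded. Mapping each concept description to this set of atoms, we get from Section 2.1 that

$$L\cong\mathsf{Ideals}(P)\qquad\text{and}\qquad P\cong\Sigma_{\mathsf C}\uplus(\Sigma_{\mathsf R}\times L).$$

We treat these as identifications. The rank of $x\in L$ is its cardinality, and its lower neighbors are the ideals $x\cup\{p\}$ with $p\in\partial x$. The poset $P$ is graded by the *levels* $\ell(A):=0$ and $\ell(r,z):=|z|$, and it has $\sigma$ minimal elements. On $L$ we set $\ell(x):=|x|$.

In a lattice of ideals, two distinct elements have at most one common upper cover, namely their union. Also, an interval of length two has at most two inner elements. Both facts carry over to $P$.

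**Lemma 2.2.1.** *For each $y\in L$, at most $\sigma$ atoms $p$ satisfy $\{q\mid q<p\}=y$.*

*Approbatio.* We use induction on $|y|$. The case $y=\emptyset$ is clear. If $y$ has two or more maximal elements, then $p$ covers them and is unique. If $y$ has a single maximal element $(r,z')$, then $p=(r,z)$ where $z'$ is the only lower cover of $z$. Thus $z=z'\cup\{p'\}$ with $\{q\mid q<p'\}=z'$. Since $|z'|<|y|$, there are at most $\sigma$ choices for $p'$. □

In particular, $\Delta_n\le\binom n2+\sigma(n+1)$. The next lemma uses the encoding familiar from counting lattice animals (Eden, 1961).

**Lemma 2.2.2.** $a_n\le\binom{n+\Delta_n}{n}\le\bigl(e(1+\Delta_n/n)\bigr)^n$ *for* $n\ge1$.

*Approbatio.* Enumerate $P$. Given $x$ of rank $n$, repeatedly examine the first unexamined atom all of whose lower covers have been found in $x$, and record whether it belongs to $x$. This examines exactly $x\cup\partial x$. The record has $n$ ones and at most $\Delta_n$ zeros, and it determines $x$ even after padding with zeros. □

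# 3. THE UPPER BOUND

We let each atom distribute one unit of charge over the atoms below it. If no atom receives more than $B$ units, then $|\partial x|\le\sigma+B|x|$. We construct such distributions by induction on the width.

## 3.1. DISCHARGING RULES

Let $\omega_0:=4$ and $\omega_{k+1}:=\binom{\omega_k}{\lfloor\omega_k/2\rfloor}$. Define the downward closed sets

$$L_k:=\{x\in L\mid\mathsf{width}(x)\le\omega_k\},\qquad P_k:=\Sigma_{\mathsf C}\uplus(\Sigma_{\mathsf R}\times L_k).$$

Distinct, equally large subsets of an antichain generate incomparable ideals, as in Kriegel (2019, Lemma 4.5.1.3). Hence, if $(r,z)\in x$ and $\mathsf{width}(z)>\omega_k$, then $\mathsf{width}(x)>\omega_{k+1}$. This shows that $L_{k+1}\subseteq\mathsf{Ideals}(P_k)$.

Fix an integer $D\ge e^{101}+\sigma$.

**Definitio 3.1.1.** Let $d\ge1$ be an integer. A *$(B,d)$-rule* on $L_k$ or $P_k$ assigns to each non-minimal element $p$ a probability distribution $\kappa(p,\cdot)$ on $\{q\mid q<p\}$. It also declares $p$ either *thin* or *thick*, where thick elements must satisfy $\kappa(p,q)\le D^{-7}$ for all $q$.

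Let $\mu(p)$ be $D$ for thin, $1$ for thick, and $0$ for minimal elements. The *charge* from $S$ to $X$ is

$$c(S,X):=\sum_{p\in S}\sum_{q\in X}\mu(p)\,\kappa(p,q)\,e^{2(\ell(p)-\ell(q))/d}.$$

We require $c(S,X)\le B$ in the following two cases.

- **(R1)** $X$ is a singleton.
- **(R2)** $S$ is an antichain, and $X$ is a chain whose levels differ by less than $d$. △

A rule on $L_k$ induces one on $P_k$ with the same parameters. Until the end of Section 3.3, we assume such a rule with

$$B\ge D^{24},\qquad 100d\le D,\qquad \varepsilon:=\frac1{300\ln B}\ge\frac1D. \tag{3.1}$$

Let $g:=1-e^{-1/d}$. Then $g\ge1/(2d)$ and $e^{l/d}=g\sum_{j\le l}e^{j/d}$, where $j$ ranges over the integers.

For an ideal $x$ of $P_k$, let $x_{\ge j}$ and $x_{<j}$ be its parts with the indicated levels, and let $w_j(x):=\mathsf{width}(x_{\ge j})$. Let $h(x)$ be the largest level in $x$, with $h(\emptyset):=-1$. We compare a weighted width with a weighted number of maximal atoms:

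$$Z(x):=g\sum_{j\in\mathbb Z}e^{j/d}w_j(x),\qquad Y(x):=\sum_{p\text{ maximal in }x}\mu(p)e^{\ell(p)/d}.$$

A non-empty $x$ is *narrow* if $w_{h(x)-1}(x)\le D^{10}$, and *wide* otherwise. Every wide $x$ satisfies

$$Z(x)\ge D^{10}e^{(h(x)-1)/d}. \tag{3.2}$$

**Lemma 3.1.2.** *Each ideal $y$ of $P_k$ satisfies $\sum_{p\in\partial y}\mu(p)e^{\ell(p)/d}\le2BZ(y)$, where $\partial y$ is taken in $P_k$.*

*Approbatio.* The sum is at most

$$\sum_{q\in y}e^{\ell(q)/d}c(\partial y,\{q\})=g\sum_je^{j/d}c(\partial y,y_{\ge j}).$$

Split $y_{\ge j}$ into windows of $d$ consecutive levels. A finite poset of width $w$ is a union of $w$ chains (Dilworth, 1950), so (R2) gives $c(\partial y,y_{\ge j})\le B\sum_{i\ge0}w_{j+id}(y)$. The total is therefore at most $BZ(y)\sum_{i\ge0}e^{-i}$. □

## 3.2. IDEALS WITH FEW MAXIMAL ATOMS

We show that, if $Y(x)$ is small, then some upper part of $x$ has a description that is short compared with its width.

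Given $j$, call $\ell(p)-j+1$ the *height* of an atom $p$ of level at least $j$. Define three quantities:

- $f_1(j)$ is the number of thick maximal atoms of $x_{\ge j}$ plus the total height of its thin maximal atoms.
- $f_2(j):=|x_{\ge j}|$.
- $f_3(j):=\sum_{p\in x_{\ge j}}(\ell(p)-j+1)^2+\sum_{p\in x_{<j}}e^{2(\ell(p)-j)/d}$.

**Definitio 3.2.1.** A *cut* of $x$ is a pair $(j,w)$ such that $w=w_j(x)\ge D^9$ and

$$f_1(j)\le5\varepsilon w,\qquad f_2(j)\le10dw,\qquad f_3(j)\le120d^3w.\qquad\triangle$$

**Lemma 3.2.2.** *Each wide $x$ with $Y(x)<\varepsilon Z(x)$ has a cut.*

*Approbatio.* Choose $j\le h(x)$ with probability $ge^{j/d}w_j/Z$. Each level is an antichain, so $\sum_{p\in x}e^{\ell(p)/d}\le Z/g$. Exchanging sums and using $1/g\le2d\le D$, we obtain

$$\mathbb E\frac{f_1(j)}{w_j}\le\frac YZ<\varepsilon,\qquad \mathbb E\frac{f_2(j)}{w_j}\le\frac1g\le2d,$$

$$\mathbb E\frac{f_3(j)}{w_j}\le\sum_{i\ge0}(i+1)^2e^{-i/d}+\sum_{i\ge1}e^{-i/d}\le\frac3{g^3}\le24d^3.$$

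Moreover, $\mathbb E(1/w_j)=e^{h(x)/d}/Z\le eD^{-10}$ by (3.2). By Markov's inequality, some $j$ keeps each of these four variables within five times its bound. □

The greedy step in the next proof is a container argument in the sense of Kleitman and Winston (1982).

**Lemma 3.2.3.** *For given $j$, $w$, and $X$, at most $e^{w/5}$ ideals $x$ have the cut $(j,w)$ and satisfy $x_{<j}=X$.*

*Approbatio.* We first note a counting fact. Suppose that a set has at most $wB^{3t}$ elements of cost $t$ for each integer $t\ge1$. Weighting such an element by $B^{-4t}$ shows that the number of subsets of total cost at most $H$ is at most

$$B^{4H}\prod_{t\ge1}(1+B^{-4t})^{wB^{3t}}\le B^{4H}e^{w/(B-1)}. \tag{3.3}$$

Assume that some $x$ as in the claim exists. Call an atom *admissible* if it has level at least $j$ and all atoms below it of level less than $j$ lie in $X$. Let $s_i$ be the sum of $e^{2(\ell(q)-j)/d}$ over all $q\in X$ and all admissible $q$ of level less than $j+i$.

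Then $s_0\le f_3(j)\le Bw$. By (R1), we have $s_{i+1}\le(1+B)s_i+\sigma e^{2i}$, where the last term accounts for minimal atoms. Induction gives $s_i\le wB^{2i+1}$. So at most $wB^{3t}$ admissible atoms have height $t$.

The ideal $x$ is determined by $X$ and the maximal atoms of $x_{\ge j}$, all of which are admissible. Those of level $0$ can be chosen in at most $2^\sigma$ ways.

Let $F$ initially consist of the thin maximal atoms of $x_{\ge j}$, and write $X':=X\cup{\downarrow}F$. As long as some thick maximal atom $p$ of $x_{\ge j}$ has $\kappa(p,X')<1/2$, add it to $F$. Each step adds at least $D^7/2$ atoms of $x_{\ge j}$ to $X'$, so there are at most $20dwD^{-7}$ steps. By the Cauchy–Schwarz inequality, the atoms added to $F$ have total height at most

$$\sqrt{20dwD^{-7}\cdot120d^3w}\le w/D\le\varepsilon w.$$

Hence $F$ has total height at most $6\varepsilon w$.

At most $5\varepsilon w$ thick maximal atoms remain. They lie in the set $\{p\mid\ell(p)\ge j,\ \kappa(p,X')\ge1/2\}$, which is determined by $X$ and $F$. By (R1), its size is at most

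$$2B\sum_{q\in X'}\min\{1,e^{2(\ell(q)-j)/d}\}\le2Bf_3(j)\le wB^3.$$

Apply (3.3) to $F$ with heights as costs, and to the remaining atoms with cost $1$. The number of ideals $x$ is at most $2^\sigma B^{44\varepsilon w}e^{2w/(B-1)}\le e^{w/5}$. □

## 3.3. LIFTING A RULE

**Propositio 3.3.1.** *The poset $L_0$ has a $(D^{24},1)$-rule. If $L_k$ has a $(B,d)$-rule satisfying (3.1), then $L_{k+1}$ has a $(2500B\ln B,\,100d)$-rule.*

*Approbatio.* Let $d':=100d$. We define the new rule $\kappa'$ for non-empty $x\in L_{k+1}$ by three cases, and bound the contribution of each case to (R1) and (R2). Write $h:=h(x)$.

*Case 1: $x$ is narrow.* Declare $x$ thin, and send it to $x\setminus\{p\}$ for one atom $p$ of level $h$.

Given the target $y$, we know that $h\in\{h(y),h(y)+1\}$. The lower covers of $p$ are among the at most $D^{10}$ atoms of $y$ at level $h-1$. By Section 2.2, for each $h$ there are at most $\sigma+\sigma D^{10}+\binom{D^{10}}2\le D^{20}$ choices for $p$. So any $D$ targets receive a total charge of at most $D^{24}$.

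All non-empty elements of $L_0$ are narrow, and this case does not use the given rule. The first claim follows.

*Case 2: $x$ is wide and $Y(x)\ge\varepsilon Z(x)$.* Declare $x$ thick. For each maximal atom $p$ of $x$, set

$$\kappa'(x,x\setminus\{p\}):=\mu(p)e^{\ell(p)/d}/Y(x).$$

By (3.2), this is at most $eD^{-8}\le D^{-7}$.

Consider an antichain $S$ of such ideals and a chain $y_1\subset\dots\subset y_t$ with $|y_t\setminus y_1|<d'$. The contributing pairs have the form $(y_i\cup\{p\},y_i)$. Since $S$ is an antichain, distinct pairs have distinct atoms $p$. Fewer than $d'$ of these atoms lie in $y_t$, and the others lie in $\partial y_t$.

For a contributing $x$, the set $y_t\setminus x$ has fewer than $d'$ atoms, and so their levels are at most $h+d'$. With (3.2), this gives

$$Z(y_t)\le Z(x)+d'e^{(h+d')/d}\le2Z(x).$$

Thus $Y(x)\ge\varepsilon Z(y_t)/2$, and Lemma 3.1.2 bounds the charge by

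$$e^{2/d'}\bigl(d'D^{-7}+4B/\varepsilon\bigr)\le2+2400B\ln B.$$

The same bound holds for (R1), because the upper covers of one ideal form an antichain.

*Case 3: $x$ is wide and $Y(x)<\varepsilon Z(x)$.* Declare $x$ thick. Choose a cut $(j,w)$ and an antichain $A\subseteq x_{\ge j}$ of size $w$. Send $x$ to $y:=x_{<j}\cup{\downarrow}A'$ for a uniformly random proper subset $A'$ of $A$. These targets are distinct, so $\kappa'(x,y)\le2^{1-w}\le D^{-7}$. Since $|x|-|y|\le10dw$, the exponential factor in the charge is at most $e^{w/5}$.

Fix $y$ and $w$. We have $j-1\le h(y)\le h\le j-1+120d^3w$, which leaves at most $120d^3w+1$ values of $j$. As $x_{<j}=y_{<j}$, Lemma 3.2.3 shows that $y$ receives at most

$$\sum_{w\ge D^9}(120d^3w+1)\,e^{2w/5}\,2^{1-w}\le1/D.$$

A chain as in (R2) thus receives at most $1$.

The three contributions add up to at most $2500B\ln B$. □

## 3.4. THE NUMBER OF LOWER NEIGHBORS

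**Propositio 3.4.1.** *For every finite signature, $\Delta_n\le n\cdot2^{O(\log^*n\cdot\log\log^*n)}$.*

*Approbatio.* Let $n$ be large, and let $K$ be least with $\omega_K>n$. Then $K=\Theta(\log^*n)$. Set $D:=100^K$, $B_0:=D^{24}$, and $B_{k+1}:=2500B_k\ln B_k$. Induction on $k\le K$ gives

$$\ln B_k\le24K\ln100+k\ln(2500K^2)\le K^2.$$

So $(B_k,100^k)$ satisfies (3.1) for all $k<K$. By Propositio 3.3.1, the poset $P_K$ has a $(B_K,100^K)$-rule, and $\ln B_K=O(K\log K)$.

If $x$ has rank $n$, then $x$ and its lower neighbors lie in $L_K$, whence $x\cup\partial x\subseteq P_K$. Each non-minimal atom in $\partial x$ sends a charge of at least $1$ into $x$. By (R1), $|\partial x|\le\sigma+nB_K$. □

# 4. THE LOWER BOUND

Throughout this section, $r$ and $s$ are distinct role names. Starting from a finite poset that certifies a growth rate $\lambda$, we construct a larger one that certifies the rate $1.02\lambda$. Each such round costs a bounded number of exponentials in size.

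## 4.1. GRAFTING

For a word $w\in\{r,s\}^+$, let $[w]$ be the atom $\exists w.\top$, with one nested restriction for each letter. The ideal ${\downarrow}[w]$ is the chain given by the non-empty prefixes of $w$.

**Definitio 4.1.1.** A poset $G$ is *$b$-graftable* if, for every $w\in\{r,s\}^+$, the poset $P$ has a downward closed subset of the form ${\downarrow}[r^bw]\oplus G_w$ with $G_w\cong G$. A finite poset $G$ is *$\lambda$-rich* if

$$\sum_{y\in\mathsf{Ideals}(G)}\lambda^{-|y|}\ge4\lambda^3.\qquad\triangle$$

The infinite binary tree is $0$-graftable, using the words that begin with $wr$. Its ideals are counted by the Catalan numbers, which have growth rate $4$. Hence some finite ideal of this tree is $3.99$-rich and $0$-graftable.

The *cell* over $G$ is the poset

$$H:=\{\mathit{foot}\}\oplus\bigl(\{\mathit{connector}\}\uplus(\{\mathit{socket}\}\oplus G)\bigr).$$

Let $\mathsf{Tree}(G)$ be an infinite binary tree of cells, in which the feet of the two children of a cell cover its connector.

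**Lemma 4.1.2.** *If $G$ is $b$-graftable, then so are $\mathsf{Tree}(G)$ and all downward closed subsets of $G$. Furthermore, $\mathsf{Ideals}(G)$ is $(b+1)$-graftable.*

*Approbatio.* The claim on subsets is clear.

For $\mathsf{Tree}(G)$, represent each word $u$ by the atom $[r^bu]$, and place the foot of the root at $wr$. A cell with foot $u$ gets the connector $us$ and the socket $ur$, with $G_{ur}$ on top. Its children get the feet $usr$ and $uss$. The union is downward closed. No word used properly extends a socket word, so the copies of $G$ are disjoint and no further comparabilities arise.

For the last claim, let $X:={\downarrow}[r^bwr]\oplus G_{wr}$. The atoms $(r,z)$ with $z\in\mathsf{Ideals}(X)$ form a downward closed set, which consists of ${\downarrow}[r^{b+1}w]$ with a copy of $\mathsf{Ideals}(G)$ on top. □

## 4.2. GROWING A TREE OF CELLS

Fix $\lambda\ge3.99$, a $\lambda$-rich poset $G$, and an integer $E\ge\max\{\lambda,2^{|H|}\}$ that exceeds a sufficiently large absolute constant. **From here through Propositio 4.4.1, asymptotic notation refers to $E\to\infty$ and is uniform in $\lambda$ and $G$.**

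Let $\Lambda:=\mathsf{Ideals}(\mathsf{Tree}(G))$, and let $\Lambda_i$ consist of the ideals of size $i$. Such an ideal meets a subtree of at most $i$ cells. Thus $|\Lambda_{\le i}|\le(8E)^i$, and each element of $\Lambda_i$ has at most $i$ lower covers and at most $(2i+1)E$ upper covers.

The next lemma lets $\Lambda$ grow at rate almost $\lambda$ without favoring any particular place. A related growth process for subtrees of regular trees is due to Luczak and Winkler (2004).

**Lemma 4.2.1.** *There is a number $\theta=(1+o(1))/\lambda$ with the following property. For all $i\ge E^5$, there are probability distributions $\rho(y,\cdot)$ on the upper covers of the elements $y\in\Lambda_i$ such that*

$$\rho(y,x)\le2E^2/i\qquad\text{and}\qquad\sum_y\rho(y,x)\le\theta\quad\text{for each }x\in\Lambda_{i+1}.$$

*Approbatio.* Call a cell *accessible* in $y$ if it is the root or if the connector of its parent lies in $y$. Call it *terminal* if it is accessible and both children are disjoint from $y$. Its *state* is its intersection with $y$, viewed as an ideal of $H$.

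Let $n_\alpha$ count the terminal cells in state $\alpha$, and let $N:=\sum_\alpha n_\alpha$. The accessible cells form a full binary tree with at least $i/E$ nodes, and its leaves are terminal. Hence $N\ge i/(2E)$.

A *move* is a covering pair $\alpha\subset\alpha'$ of states. There are at most $E^2$ moves. Put

$$\delta_{\alpha\alpha'}:=\max\{0,\;n_\alpha/\lambda-n_{\alpha'}\},$$

and let $W$ be the sum of these numbers over all moves. Following a maximal chain from $\emptyset$ to $\alpha$ shows that $n_\alpha\ge\lambda^{-|\alpha|}n_\emptyset-W$. Since $G$ is $\lambda$-rich, summation gives

$$N\ge4\lambda n_\emptyset-EW.$$

At most $n_\emptyset/2$ terminal cells have their connector in $y$, because each of these has two empty terminal children. The moves that add a connector show that there are at most $\lambda(n_\emptyset/2+W)$ other non-empty terminal cells. So $N\le2\lambda n_\emptyset+\lambda W$. The two inequalities imply $N\le3EW$, and therefore $W\ge i/(6E^2)$.

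To define $\rho(y,\cdot)$, choose a move with probability $\delta_{\alpha\alpha'}/W$, and apply it to a uniformly random terminal cell in state $\alpha$. Each outcome has probability

$$\frac{\delta_{\alpha\alpha'}}{Wn_\alpha}\le\frac1{\lambda W}\le\frac{2E^2}i.$$

A move changes the vector $(n_\alpha)$ by at most $4$ in the sum norm. It thus changes each $\delta_{\alpha\alpha'}$ by at most $4$, and $W$ by at most $4E^2$.

Now fix $x$ and a move. If some $y$ reaches $x$ by this move with positive probability, then the number of all such ideals is at most $n_{\alpha'}(x)\le n_\alpha(y)/\lambda+1$. Taking $y$ with $\rho(y,x)$ largest, we bound their total contribution by

$$\frac{\delta_{\alpha\alpha'}(y)+1}{\lambda W(y)}\le\frac{\delta_{\alpha\alpha'}(x)+5}{\lambda(W(x)-4E^2)}.$$

Summing over all moves and using $W(x)\ge E^3/6$ gives the claim. □

In particular, for $i\ge E^5$,

$$\text{each }X\subseteq\Lambda_i\text{ has at least }|X|/\theta\text{ upper covers in total.} \tag{4.1}$$

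## 4.3. A LARGE ANTICHAIN WITH LITTLE BELOW IT

Set

$$\beta:=1.4\lambda\ln\lambda,\qquad v:=\frac1{\beta+1},\qquad z:=E^9,\qquad k:=E^{12},\qquad m:=E^{22}.$$

Then $v\ge E^{-2}$, and

$$(\lambda-1)\,v\log_2\beta\ge1.005. \tag{4.2}$$

Indeed, $\ln\beta\ge\ln\lambda+0.66$, so that

$$(\lambda-1)\ln\beta-1.005(\beta+1)\ln2\ \ge\ 0.024\lambda\ln\lambda-\ln\lambda+0.66\lambda-1.36.$$

The right-hand side is positive at $\lambda=3.99$ and increasing from there on.

Write $I:=\Lambda_{\le m}$, $V:=\Lambda_m$, and $S:=\Lambda_{m+1}$. We consider ideals of $I\cup S$ that contain almost all of $I$ and an evenly distributed fraction $v$ of $S$. Uncovering a region of $j$ elements of $I$ allows up to $2^j$ subideals. However, it requires removing about $(\lambda-1)vj$ elements of $S$, and each removal reduces the count by a factor of about $\beta$. By (4.2), the loss outweighs the gain. Small uncovered regions occur by chance and must be tolerated, as in a Peierls argument from statistical mechanics.

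**Propositio 4.3.1.** *There is a non-empty antichain $\mathcal S$ in $\mathsf{Ideals}(I\cup S)$ such that*

$$m\le|{\downarrow}\mathcal S\setminus\mathcal S|\le\frac{1+o(1)}{\beta-1}\,|\mathcal S|.$$

*Approbatio.* Distances and balls refer to the covering graph of $I\cup S$, whose degrees are at most $3Em\le m^2$. By Lemma 4.2.1, each element of $\Lambda_{m-1}\cup V$ has at least $m/(3E^2)$ upper covers. Link two elements of $V$ if their distance is at most $6$. The *clusters* of a subset of $V$ are its connected components under these links.

Let $\mathcal P$ consist of the ideals $y$ of $I\cup S$ such that $\Lambda_{<m}\subseteq y$ and all clusters of $V\setminus y$ have fewer than $k$ elements. Every ideal that contains a member of $\mathcal P$ is in $\mathcal P$. Let $\mathcal P_i$ be the set of members of size $i$. An element of $S$ is *available* in $y$ if all its lower covers lie in $y$.

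*Step 1: the sizes of the sets $\mathcal P_i$.* Let $y\in\mathcal P$. Each ball of radius $3$ contains fewer than $k$ elements of $V\setminus y$. Going down once and up twice from any $q\in V$, we reach at least $\frac12(m/(3E^2))^2$ elements of $S$. Double counting gives

$$|V\setminus y|\le18kE^4|S|/m^2.$$

Consequently, both $|V\setminus y|$ and the number of unavailable elements are $O(E^{-5})|S|=o(v)|S|$.

Let $i\le i^*:=|I|+(1+1/E)v|S|$. Each member of $\mathcal P_{i-1}\cup\mathcal P_i$ contains at most $(1+o(1))v|S|$ elements of $S$. Each member of $\mathcal P_{i-1}$ can therefore be extended by at least $(1-v-o(v))|S|$ elements of $S$. Counting these extensions from both sides yields

$$|\mathcal P_{i-1}|\le\eta\,|\mathcal P_i|\quad\text{for all }i\le i^*,\qquad\text{where }\eta=(1+o(1))/\beta. \tag{4.3}$$

*Step 2: typical ideals.* Call $q\in V$ *light* in $y$ if $\sum_{t\in y\cap S}\rho(q,t)<(1-1/E)v$. All elements of $V\setminus y$ are light. Call $y\in\mathcal P$ *typical* if each ball of radius $6k$ around an element of $V$ contains fewer than $z$ light elements.

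Choose $y\in\mathcal P$ with probability proportional to $\beta^{-|y|}$. Given $y\cap V$, the available elements belong to $y$ independently with probability $v$.

Fix distinct $q_1,\dots,q_z\in V$, and first condition on a set $y\cap V$ that contains them. Let $\rho^*:=2E^2/m$ and $c_t:=\sum_i\rho(q_i,t)$. Two elements have at most one common upper cover. Hence each $q_i$ has fewer than $k$ unavailable upper covers, and

$$\mathbb E\sum_{t\in y\cap S}c_t\ge zv(1-k\rho^*)\ge zv\Bigl(1-\frac1{2E}\Bigr),\qquad\sum_tc_t^2\le z\rho^*+(z\rho^*)^2\le2z\rho^*.$$

By the inequality of Hoeffding (1963), a sum of independent variables with ranges $[0,c_t]$ falls at least $\tau$ below its mean with probability at most $\exp(-2\tau^2/\sum c_t^2)$. So all $q_i$ are light with conditional probability at most

$$\exp\bigl(-zv^2m/(8E^4)\bigr)\le e^{-Em/8}.$$

Adding $q_1,\dots,q_z$ to $y$ preserves lightness and membership in $\mathcal P$. The preimages of an ideal under this operation have at most $(1+\beta)^z$ times its probability. Without conditioning, the bound is therefore $(1+\beta)^ze^{-Em/8}$. By a union bound, $y$ fails to be typical with probability at most

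$$(8E)^m\,m^{2(6k+1)z}\,(1+\beta)^z\,e^{-Em/8}=e^{O(m\log E)-Em/8}=o(1).$$

Hoeffding's inequality also gives $|y|\le i^*$ with probability $1-o(1)$. Given its size, $y$ is uniformly distributed. So there is some $R\le i^*$ for which the set $\mathcal S$ of typical members of $\mathcal P_R$ is non-empty and has size $(1-o(1))|\mathcal P_R|$.

By (4.3), at most $\frac\eta{1-\eta}|\mathcal P_R|$ elements of ${\downarrow}\mathcal S\setminus\mathcal S$ lie in $\mathcal P$. It remains to count the others.

*Step 3: ideals outside $\mathcal P$.* Let $y\subseteq x\in\mathcal S$ be an ideal with $y\notin\mathcal P$. Consider the set of elements of $V$ that are covered by no element of $y\cap S$. Let $U_0$ be the union of its clusters of size at least $k$, and put

$$U:=\{q\in I\mid\text{every }q'\in V\text{ with }q'\ge q\text{ lies in }U_0\}.$$

This set is upward closed in $I$, satisfies $U\cap V=U_0$, and depends only on $y\cap S$.

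We claim that $y\cup U\in\mathcal P$. Let $q\in\Lambda_{<m}\setminus y$ and $q\le q'\in V$. Choose $q''\in\Lambda_{m-1}$ between them. Its upper covers are pairwise linked and lie outside $y$, and there are at least $k$ of them. Hence $q'\in U_0$, and so $q\in U$. Moreover, $V\setminus(y\cup U)$ is contained in the union of the uncovered clusters of size less than $k$. This proves the claim. Since $y\notin\mathcal P$, it also follows that $|U|\ge k$.

By (4.1), we have $|U\cap\Lambda_i|\le\theta^{m-i}|U_0|$ for $E^5\le i\le m$. If $U$ meets a lower layer as well, then $|U_0|\ge2^{m-E^5}$, whereas those layers have at most $(8E)^{E^5}$ elements. In either case,

$$|U|\le(1+o(1))\frac\lambda{\lambda-1}|U_0|.$$

Walking around a spanning tree shows that a cluster of size $j\ge k$ is covered by at most $3j/k$ balls of radius $6k$. Since $x$ is typical, at most $3z|U_0|/k=o(v)|U_0|$ elements of $U_0$ are light in $x$. In particular, $|U\setminus x|=o(v)|U_0|$.

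No element of $y\cap S$ covers an element of $U_0$. Lemma 4.2.1 thus gives

$$\theta\,|(x\setminus y)\cap S|\ge\sum_{q\in U_0}\sum_{t\in x\cap S}\rho(q,t)\ge(1-o(1))\,v|U_0|.$$

Combining these estimates, we find

$$|y\cup U|\le R-|(x\setminus y)\cap S|+|U\setminus x|\le R-(1-o(1))(\lambda-1)v|U|.$$

The ideal $y\cup U$ determines $y\cap S$ and hence $U$, so it arises from at most $2^{|U|}$ ideals $y$. By (4.3) and (4.2),

$$|{\downarrow}\mathcal S\setminus\mathcal P|\le\frac{|\mathcal P_R|}{1-\eta}\sum_{j\ge k}2^j\eta^{(1-o(1))(\lambda-1)vj}\le2|\mathcal P_R|\sum_{j\ge k}2^{-0.004j}=o(1/\beta)\,|\mathcal P_R|.$$

This proves the upper estimate. The lower one holds because each member of $\mathcal S$ has at least $m$ elements, and hence at least $m$ proper subideals. □

## 4.4. ITERATING THE CONSTRUCTION

**Propositio 4.4.1.** *Let $\lambda$, $G$, and $E$ be as in Section 4.2, and let $G$ be $b$-graftable. Then there is a $1.02\lambda$-rich, $(b+2)$-graftable poset $G'$ with $|G'|\le2^{(8E)^{m+1}}$.*

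*Approbatio.* Take $G':={\downarrow}\mathcal S$. The size bound is immediate, and Lemma 4.1.2 gives graftability.

Let $\lambda':=1.02\lambda$ and $N:=|G'\setminus\mathcal S|$. Adding any subset of $\mathcal S$ to $G'\setminus\mathcal S$ gives an ideal. Since $\ln(1+1/\lambda')\ge1/(\lambda'+\frac12)$,

$$\sum_{y\in\mathsf{Ideals}(G')}(\lambda')^{-|y|}\ge(\lambda')^{-N}\Bigl(1+\frac1{\lambda'}\Bigr)^{|\mathcal S|}\ge\exp\Bigl(N\Bigl(\frac{(1-o(1))(\beta-1)}{\lambda'+\frac12}-\ln\lambda'\Bigr)\Bigr).$$

For $\lambda\ge3.99$, we have

$$\frac{\beta-1}{\lambda\ln\lambda}\ge1.218\qquad\text{and}\qquad\frac{(\lambda'+\frac12)\ln\lambda'}{\lambda\ln\lambda}\le1.162,$$

since the first quotient increases, the second decreases, and both bounds hold at $3.99$. The sum is therefore at least $(\lambda')^{0.03N}$. This exceeds $4(\lambda')^3$ because $N\ge m$. □

**Propositio 4.4.2.** *If $\Sigma$ has at least two role names, then $a_n\ge2^{\Omega(n\log^*n)}$.*

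*Approbatio.* Start with the $3.99$-rich poset $G_0$ from Section 4.1 and a suitable integer $E_0$. Propositio 4.4.1 yields $2j$-graftable, $\lambda_j$-rich posets $G_j$, where $\lambda_j:=3.99\cdot1.02^j$. In each round we may take $E_{j+1}:=2^{2^{2^{2^{E_j}}}}$.

For large $n$, choose the largest $j$ with $E_j^6\le n$. Then $j\ge\frac14\log^*n-O(1)$. By Lemma 4.1.2, $P$ has a downward closed subset that consists of a chain of $2j+1$ atoms with $\mathsf{Tree}(G_j)$ on top. Applying (4.1) to this tree gives

$$a_n\ge(\lambda_j/2)^{n-2j-1-E_j^5}\ge(\lambda_j/2)^{n/2}.\qquad\square$$

# 5. THE GROWTH OF THE LATTICE

**Theorema 5.1.** *Consider $\mathcal{EL}$ without a TBox over a fixed finite signature. Then*

$$a_n\le2^{O(n\log^*n\cdot\log\log^*n)}\qquad\text{and}\qquad\Delta_n\le n\cdot2^{O(\log^*n\cdot\log\log^*n)}.$$

*If the signature has at least two role names, then also*

$$a_n\ge2^{\Omega(n\log^*n)}\qquad\text{and}\qquad\Delta_n\ge n\cdot2^{\Omega(\log^*n)}.$$

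*Approbatio.* Two of the bounds are Propositiones 3.4.1 and 4.4.2. Lemma 2.2.2 turns them into the other two. □

**Corollarium 5.2.** *Over a finite signature with at least two role names, the ball of radius $n$ around any fixed concept description has $2^{n(\log^*n)^{1+o(1)}}$ elements.*

*Approbatio.* If the center has rank $c$ and $n\ge c$, then the ball contains all elements of rank $n-c$ and none of rank greater than $n+c$. □

A *downward refinement operator* assigns to each concept description a set of subsumees. It is *proper* if these are strict subsumees, and *weakly complete* if every concept description can be reached from $\top$ modulo equivalence. Lehmann and Haase (2009) give such an operator with finite branching. The branching can never be bounded.

**Corollarium 5.3.** *Over a finite signature with at least two role names, every proper, weakly complete downward refinement operator for $\mathcal{EL}$ assigns $2^{\Omega(\log^*n)}$ refinements to some concept description of rank less than $n$.*

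*Approbatio.* Each step increases the rank, so each element of rank $n$ is reached within $n$ steps. If the branching below rank $n$ is at most $b$, then $a_n\le(b+1)^n$. □

# 6. CONCLUSION

For finite signatures with at least two role names, the lattice of $\mathcal{EL}$ concept descriptions grows faster than every exponential function of the rank, and the largest number of lower neighbors grows faster than every linear function. In both cases the excess is governed by the iterated logarithm.

Two questions remain open. First, our bounds on $\log a_n$ differ by a factor of order $\log\log^*n$. Second, the lower bound uses two role names to attach copies of a poset to a binary tree. For one role name and at least one concept name, the upper bound still holds, but we do not know whether the growth is superexponential.
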